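# Safe Learning under Curved Constraints: The Trade-off between Gradient and Feasibility Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many noisy measurements of unknown convex constraints are needed to find an $\epsilon$-stationary point of a smooth non-convex function on $\mathbb R^d$, when no query may leave the feasible set. The answer depends on the curvature $\beta$ of the constraints and on the budget of gradient queries. For constraints that are affine or have well-conditioned Hessians, we prove upper and lower bounds that match up to logarithms. If $\beta\lesssim\epsilon$, which covers polytopes, the cost is $d^2/\epsilon^2$ measurements. Once $\beta$ exceeds $\epsilon$ by a polylogarithmic factor, the cost jumps to $d^2/\epsilon^3$. It stays there for every gradient budget from $\tilde O(\epsilon^{-3})$ to $\exp(cd/\log(1/\epsilon))$, and it falls to $d^2(\epsilon+\beta)/\epsilon^3$ with $\exp(Cd\log(1/\epsilon))$ gradient queries. Hence no method can be optimal for both oracles in general. The exponent 3 is also the worst possible: for arbitrary Lipschitz convex constraints, $\tilde O(\epsilon^{-3})$ stochastic gradients and $\tilde O(\mathrm{poly}(d)/\epsilon^3)$ measurements suffice.

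## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal D} f(x),\tag{1}$$
where $f$ is smooth and possibly non-convex, and $\mathcal D\subseteq\mathbb R^d$ is convex and compact. Neither is given explicitly. A stochastic first-order oracle (SFO) estimates $\nabla f$, and a noisy feasibility oracle (NFO) reports noisy values of the constraints. The learner starts at a known safe point and must keep every query inside $\mathcal D$. This models the tuning of a machine or a treatment, where performance and safety are measured by separate experiments.

Fereydounian, Shen, Mokhtari, Karbasi and Hassani [1] posed (1) in this form and treated polytopes. They asked whether the gradient complexity of optimization over a known set can be kept when only the NFO is available. Their method keeps it, using $\tilde O(d^2/\epsilon^4)$ measurements in the stochastic case. They also observed that their step size trades one oracle against the other. This leaves a basic question open:

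> *Is there an inherent trade-off between learning the objective and learning the constraints, and what does safe learning cost beyond polytopes?*

We show that the trade-off is real and is caused by curvature. Throughout, $L=\log(1/\epsilon)$.

**Table 1.** Safe learning with a non-convex objective. Curvature is defined in Assumption 5.

| Ref. | Constraints | Objective queries | NFO queries |
|---|---|---|---|
| [1] | affine | $\tilde O(\epsilon^{-3})$ | $\tilde O(d^2/\epsilon^4)$ |
| [1] | affine | $O(\epsilon^{-2})$ exact gradients | $\tilde O(d^2/\epsilon^2)$ |
| [3] | smooth | $\tilde O(d^2/\epsilon^7)$ noisy values | $\tilde O(d^2/\epsilon^7)$ |
| Thm. 1(i) | curvature $\beta\le c\epsilon$ | $\tilde O(\epsilon^{-3})$ or more | $\tilde\Theta(d^2/\epsilon^2)$ |
| Thm. 1(ii) | curvature $\beta\ge C\epsilon L^5$ | $\tilde O(\epsilon^{-3})$ up to $e^{cd/L}$ | $\tilde\Theta(d^2/\epsilon^3)$ |
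| Thm. 1(iii) | curvature $\beta$ | $e^{CdL}$ or more | $\tilde\Theta(d^2(\epsilon+\beta)/\epsilon^3)$ |
| Thm. 2 | Lipschitz convex | $\tilde O(\epsilon^{-3})$ | $\tilde O(d^{7.5}/\epsilon^3)$ |

**Our contributions.** The main result is the lower bound in Theorem 1(ii), together with the upper bounds that match it and separate it from the other regimes. The lower bound uses one constraint, which is within $O(\epsilon L^5)$ of a *known* affine function in the $C^2$ norm. It holds even with exact gradients and unsafe queries. It has two consequences.

- The rate for polytopes is not stable. A perturbation barely larger than the target accuracy costs a full factor of $1/\epsilon$.
- The two uncertainties compound. With curvature $\tilde O(\epsilon)$, a learner who knows $f$ needs $\tilde O(d^2/\epsilon^2)$ measurements. A learner who must query $f$ can need $\tilde\Omega(d^2/\epsilon^3)$.

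Theorem 2 then solves (1) for general convex sets with the optimal exponent of $\epsilon$. Our algorithms query only inside $\mathcal D$, whereas [1] allows measurements in a neighborhood of $\mathcal D$.

**Related Work.** Safe Frank-Wolfe methods for unknown polytopes were introduced in [2] and extended in [1]. Part (i) of Theorem 1 is included as a baseline. It follows the estimate-then-optimize approach of safe linear bandits [5], and its lower bound is of the type proved by Shamir [14].

For smooth constraints, the log-barrier method of [3] finds an $\epsilon$-KKT point from $\tilde O(d^2/\epsilon^7)$ noisy values. For $m$ convex constraints, such a point has Frank-Wolfe gap $O(m\epsilon)$. The method of [4] uses $\tilde O(\epsilon^{-6})$ queries for one constraint whose noisy gradients are also observed. Both papers allow non-convex constraints, which we do not.

Our algorithms use known ingredients: recursive gradient estimates [8, 9], spherical sampling [19], quadratic inner models [7], the universal barrier [16], Grünbaum's inequality [17], and approximately convex minimization [18]. Hutchinson and Alizadeh [6] use inner models for safety under strongly convex constraints. Lemma 1 plays the role that geometric shrinkage plays in [1].

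The lower bound borrows hidden random directions and soft projection from Carmon et al. [10]. Its doubling recursion is in the spirit of Klee and Minty [15]. Lower bounds for the Frank-Wolfe gap over known sets appear in [11], and for unconstrained stationarity in fixed dimension in [12, 13]. These count queries to the objective. Our construction divides a hard function between two oracles, so that one supplies information and the other only verifies it.

**Notation.** $\mathbb B$ is the Euclidean unit ball, and $K^\circ=\{z:\langle z,y\rangle\le1\ \forall y\in K\}$. Matrix norms are operator norms. The positive constants $c,C$ may change from line to line and depend only on the parameters $\gamma,\kappa$ below. A tilde hides powers of $\log(dm/(\epsilon\delta))$. We assume $d\ge2$ and $\epsilon\le c$.

## 2 Problem Formulation

We rescale the variables and functions so that the usual problem constants are at most one.

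**Assumption 1.** On $\mathcal D$, the gradient $\nabla f$ is 1-Lipschitz and has norm at most 1.

**Assumption 2.** The SFO returns $G(x,\xi)$. The learner can draw independent samples $\xi$ and use one sample at two points. For $x,y\in\mathcal D$ we have $\mathbb E\,G(x,\xi)=\nabla f(x)$ and, almost surely,
$$\|G(x,\xi)-\nabla f(x)\|\le1,\qquad \|G(x,\xi)-G(y,\xi)\|\le\|x-y\|.$$

**Assumption 3.** $\mathcal D=\{x\in\mathbb B: g_i(x)\le0,\ i=1,\dots,m\}$. Each $g_i$ is convex and 1-Lipschitz on $\mathbb B$, and $g_i(0)\le-\gamma$ for a known $\gamma\in(0,1/16]$.

In particular, $\gamma\mathbb B\subseteq\mathcal D$.

**Assumption 4.** At $x$, the NFO returns $(g_1(x),\dots,g_m(x))+\theta$. The vectors $\theta$ are i.i.d. across queries, with centered 1-sub-Gaussian entries.

The last assumption is not needed for Theorem 2.

**Assumption 5 (curvature $\beta\in[0,1]$).** Each $g_i$ is $C^2$. For known $\beta_i\in[0,\beta]$ and $\kappa\ge3$,
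$$(\beta_i/\kappa)I\preceq\nabla^2g_i\preceq\beta_iI\quad\text{on }\mathbb B.$$

This allows any mixture of affine and well-conditioned strongly convex constraints. The polytopes of [1] have $\beta=0$.

A run *succeeds* if

1. every SFO and NFO query lies in $\mathcal D$, and
2. the output is an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP), meaning a point $x\in\mathcal D$ with Frank-Wolfe gap
$$V(x):=\max_{v\in\mathcal D}\langle\nabla f(x),x-v\rangle\le\epsilon.$$

## 3 Algorithm

Both algorithms start from a point $x_{\rm in}\in\mathcal D$, by default $0$. They maintain a set $P\subseteq\mathcal D$ and move by at most $2\eta$ at a time, where $\eta=\Theta(\epsilon)$.

They also maintain an estimate $\hat\nabla$ of the current gradient. At the start, and every $\lceil1/\eta\rceil$ moves, it is reset to an average of $n_1=\tilde O(\eta^{-2})$ fresh samples. After any other move from $x$ to $x^+$, we add the average of $G(x^+,\xi)-G(x,\xi)$ over $n_2=\lceil\eta n_1\rceil$ fresh samples.

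**Algorithm 1 (Anchored Frank-Wolfe, under Assumption 5).** Set $\lambda=1/(64\kappa)$, $\eta=\lambda\epsilon/18$ and $x=x_{\rm in}$. Repeat:

1. At the start, and every $\lfloor9/\epsilon\rfloor$ moves, set $\bar x=x$ and $P=\text{InnerSet}(\bar x)$.
2. Let $v$ minimize $\langle\hat\nabla,v\rangle$ over $P$.
3. If $\langle\hat\nabla,x-v\rangle\le6\eta$, return $x$. Otherwise move to $x+\eta(v-x)$.

**Subroutine InnerSet$(\bar x)$.** Set $\zeta=\gamma\eta/32$. Let $\rho_i$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $\beta_i\rho_i^2\le\zeta$.

1. For each distinct value $\rho$ among the $\rho_i$, put $z=(1-\rho)\bar x$. Repeat $\tilde O(d^2/(\gamma\zeta)^2)$ times: draw a uniform unit vector $e$, and obtain measurements $Y,Y^+,Y^-$ at $z$, $z+\gamma\rho e$, $z-\gamma\rho e$.
2. For each $i$ with $\rho_i=\rho$, let $\hat g_i$ and $\hat a_i$ be the averages of $Y_i$ and of $\frac{d}{2\gamma\rho}(Y_i^+-Y_i^-)e$. Put $\ell_i(y)=\hat g_i+\langle\hat a_i,y-z\rangle$.
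3. Return $P=\{y\in\mathbb B:\ \ell_i(y)+8\zeta+2\beta_i\|y-\bar x\|^2\le0\ \text{for all }i\}$.

Without Assumption 5, we instead grow $P$ one point at a time. We use the barrier
$$\Phi_P(y)=\log\operatorname{vol}\big((P-y)^\circ\big),\qquad y\in\operatorname{int}P.$$

**Algorithm 2 (general convex constraints).** Set $\eta=\epsilon/12$, $\mu=\eta/(d+1)$, $x=(1-\epsilon)x_{\rm in}$ and $P=x+\gamma\epsilon\mathbb B$. Repeat:

1. Let $y$ minimize $\langle\hat\nabla,y-x\rangle+\mu\Phi_P(y)$ subject to $\|y-x\|\le\eta$. Put $q=-\mu\nabla\Phi_P(y)$.
2. If $\|q-\hat\nabla\|\ge3\eta$, move to $y$ and go to step 1.
3. Use Lemma 2 to find $v\in\mathcal D$ that minimizes $\langle q,\cdot\rangle$ within $\eta$. If $\langle q,y-v\rangle\le\eta$, return $y$. Otherwise replace $P$ by $\operatorname{conv}(P\cup\{v\})$.

We count oracle queries only, and make no claim about the running time of Algorithm 2.

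## 4 Analysis

This section states the intermediate results and then the main theorems. The proofs are in the appendices.

"With high probability" means with probability at least $1-\delta'$, conditionally on the past, at a cost polylogarithmic in $1/\delta'$. We take $\delta'$ small enough for a union bound over all estimates. Until the first estimate fails, all queries lie in $\mathcal D$, so the assumptions apply to them. A run that exceeds its stated budget is stopped.

### 4.1 Safety Analysis

One call to InnerSet certifies a copy of the whole feasible set, shrunk toward the anchor by a constant factor. A single model therefore supports $\Theta(1/\epsilon)$ moves.

**Lemma 1.** *Under Assumptions 3–5, let $\bar x\in\mathcal D$. Then InnerSet$(\bar x)$ makes $\tilde O(d^2/\epsilon^2)$ queries, all in $\mathcal D$, and with high probability*
$$(1-\eta)\big(\bar x+\lambda(\mathcal D-\bar x)\big)\subseteq P\subseteq\mathcal D.$$
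*If $\bar x=0$ and $\tau:=\eta/2+4\beta/\gamma\le1$, then on the same event $(1-\tau)\mathcal D\subseteq P$.*

**Lemma 2.** *Under Assumptions 3 and 4, let $\|q\|\le2$. With high probability, $\tilde O(d^{6.5}/\eta^2)$ NFO queries, all in $\mathcal D$, yield $v\in\mathcal D$ with $\langle q,v\rangle\le\min_{\mathcal D}\langle q,\cdot\rangle+\eta$.*

### 4.2 Convergence Analysis

Let $\Delta=f(x_{\rm in})-\min_{\mathcal D}f$. In both algorithms, the number of measurements is governed by $\Delta$.

**Proposition 1.** *Under Assumptions 1–5, with probability at least $1-\delta$, Algorithm 1 succeeds using $\tilde O(\epsilon^{-3})$ SFO queries and $\tilde O(d^2(\epsilon+\Delta)/\epsilon^3)$ NFO queries. If $\beta\le\gamma\epsilon/8$ and $x_{\rm in}=0$, it succeeds even if InnerSet is called only at the start.*

**Proposition 2.** *Under Assumptions 1–4, with probability at least $1-\delta$, Algorithm 2 succeeds using $\tilde O(\epsilon^{-3})$ SFO queries and $\tilde O(d^{7.5}(\epsilon+\Delta)/\epsilon^3)$ NFO queries.*

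With exact gradients, $O(\epsilon^{-2})$ gradient queries suffice in both cases.

### 4.3 Lower Bound Analysis

The hard instance is a sequence of about $1/\epsilon$ locks, each with a secret vector as its key. The objective tests the current key. It reveals nothing until a query correlates with that key, and then it drops by about $\epsilon$ and leads to the next lock.

The constraint is tilted toward the current key by slightly more than $\epsilon$. This tilt prevents the learner from stopping. Guessing the key through the objective takes exponentially many queries, and reading it from the tilt takes about $d^2/\epsilon^2$ measurements.

The drops accumulate in the objective, but the tilts replace one another. So the constraint stays nearly affine. To fit all the locks into $\mathbb B$, we place them at the leaves of a binary tree whose sibling subtrees reuse the same coordinates.

**Proposition 3.** *Let $d\ge CL^2$. Consider a randomized algorithm that may query anywhere in $\mathbb B$ and receives exact values and gradients of $f$. In each case below, there is an instance on which it fails to return an $\epsilon$-FOSP with probability at least $3/4$. The instance satisfies Assumptions 1–5, with $m=1$ and standard Gaussian noise.*

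*(a) $\beta\ge C\epsilon L^5$, and the algorithm makes at most $e^{cd/L}$ objective queries and $cd^2/(\epsilon^3L^{12})$ NFO queries.*

*(b) $\beta\ge C\epsilon$, and it makes at most $c\beta d^2/(\epsilon^3L^{12})$ NFO queries. Here $f$ is a known quadratic.*

*(c) $\beta=0$, and it makes at most $cd^2/\epsilon^2$ NFO queries. Here $f$ is a known linear function.*

### 4.4 Main Result

Let $\mathsf N(\beta,S)$ be the least NFO budget with which some algorithm, making at most $S$ SFO queries, succeeds with probability at least $2/3$ on every instance satisfying Assumptions 1–5.

**Theorem 1.** *There are constants $c,C$ and a budget $S_0=\tilde O(\epsilon^{-3})$ such that the following hold for $d\ge CL^2$.*

*(i) If $\beta\le\gamma\epsilon/8$ and $S\ge S_0$, then $\mathsf N(\beta,S)=\tilde\Theta(d^2/\epsilon^2)$.*

*(ii) If $\beta\ge C\epsilon L^5$ and $S_0\le S\le e^{cd/L}$, then $\mathsf N(\beta,S)=\tilde\Theta(d^2/\epsilon^3)$.*

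*(iii) If $S\ge e^{CdL}$, then $\mathsf N(\beta,S)=\tilde\Theta\big(d^2(\epsilon+\beta)/\epsilon^3\big)$ for every $\beta\in[0,1]$.*

*The same holds for exact gradients, with $S_0=O(\epsilon^{-2})$.*

For example, take $\beta=\sqrt\epsilon$. The optimal NFO complexity is $\tilde\Theta(d^2/\epsilon^{2.5})$. Yet every method that makes at most $e^{cd/L}$ gradient queries needs $\tilde\Omega(d^2/\epsilon^3)$ measurements.

**Theorem 2.** *Under Assumptions 1–4 alone, Algorithm 2 succeeds with probability at least $1-\delta$. It uses $\tilde O(\epsilon^{-3})$ SFO queries, or $O(\epsilon^{-2})$ exact gradients, and $\tilde O(d^{7.5}/\epsilon^3)$ NFO queries. For every $a>0$, no algorithm for this class has NFO complexity $\mathrm{poly}(d)\,\epsilon^{-3+a}$, whatever its SFO budget.*

## Conclusion

For polytopes, and for well-conditioned constraints with curvature of order one, extra gradient queries beyond $S_0$ save at most a logarithmic factor in measurements. For mildly curved constraints they can save a factor of nearly $1/\epsilon$, but only when exponentially many are made.

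Three gaps remain: the window $c\epsilon<\beta<C\epsilon L^5$, the window $cd/L<\log S<CdL$, and the correct power of $d$ without Assumption 5.

## Appendix A. Safety Analysis

### A.1 Proof of Lemma 1

By convexity, $(1-\rho)\bar x+\rho\gamma\mathbb B\subseteq\mathcal D$, so every query is safe. There are $O(\log(1/\zeta))$ distinct radii, which gives the query count.

Fix $i$, and write $\rho=\rho_i$ and $z=(1-\rho)\bar x$. By the divergence theorem, $\mathbb E\hat a_i$ is the average of $\nabla g_i$ over $z+\gamma\rho\mathbb B$. It is therefore within $\beta_i\rho\le\zeta/\rho$ of $\nabla g_i(z)$. Each summand of $\hat a_i$ has norm at most $d+\frac d{2\gamma\rho}|\theta_i^+-\theta_i^-|$. By Fact 1 of Appendix E, with high probability,
$$|\hat g_i-g_i(z)|\le\zeta,\qquad\|\hat a_i-\nabla g_i(z)\|\le2\zeta/\rho.$$

For $y\in\mathbb B$ put $t=\|y-\bar x\|\le2$. Since $\|y-z\|\le t+\rho$,
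$$|g_i(y)-\ell_i(y)|\le\zeta+\frac{2\zeta}\rho(t+\rho)+\frac{\beta_i}2(t+\rho)^2\le4\zeta+\frac{2\zeta t}\rho+\beta_it^2.$$
If $\rho=1$, then $2\zeta t/\rho\le4\zeta$. Otherwise $\zeta<4\beta_i\rho^2$, and so
$$2\zeta t/\rho\le4\zeta+\zeta t^2/(4\rho^2)\le4\zeta+\beta_it^2.$$
In both cases $|g_i(y)-\ell_i(y)|\le8\zeta+2\beta_it^2$. Thus $P\subseteq\mathcal D$, and $P$ contains every $y\in\mathbb B$ with
$$g_i(y)+16\zeta+4\beta_i\|y-\bar x\|^2\le0\quad\text{for all }i.\tag{2}$$

Let $v\in\mathcal D$ and $y=(1-\eta)(\bar x+\lambda(v-\bar x))$. Strong convexity along $[\bar x,v]$, followed by convexity toward $0$, gives
$$g_i(y)\le-\frac{\beta_i\lambda}{8\kappa}\|v-\bar x\|^2-\gamma\eta.$$
Also,
$$4\beta_i\|y-\bar x\|^2\le8\beta_i\lambda^2\|v-\bar x\|^2+8\eta^2.$$
We have $8\lambda^2=\lambda/(8\kappa)$, $16\zeta=\gamma\eta/2$ and $8\eta^2\le\gamma\eta/2$. So (2) holds.

Finally, let $\bar x=0$ and $y=(1-\tau)v$. Then $g_i(y)\le-\gamma\tau=-16\zeta-4\beta$, and (2) holds again. ∎

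### A.2 Proof of Lemma 2

Let $g(x)=\max\{\|x\|-1,g_1(x),\dots,g_m(x)\}$. At a safe point, $g$ can be estimated within $\alpha$ from $\tilde O(\alpha^{-2})$ measurements.

*Walking along a ray.* Fix a unit vector $e$, and let $R\in[\gamma,1]$ be the largest number with $Re\in\mathcal D$. For $0\le t\le R$, convexity and the Lipschitz bound show that the slack $s=-g(te)$ satisfies
$$\gamma(R-t)\le s\le R-t.$$
Start at $t=0$, and estimate $s$ by $\hat s$ within $\alpha$. If $\hat s<2\alpha$, stop. Otherwise increase $t$ by $\hat s-\alpha$ and repeat.

Each increase lies in $[s/3,s]$. So the walk is safe, and $R-t$ contracts by a factor $1-\gamma/3$ per step. It stops within $O(\gamma^{-1}\log(1/\alpha))$ steps, with $R-t\le3\alpha/\gamma$.

Let $p(y)=\inf\{t>0:y\in t\mathcal D\}$. This function is convex and $1/\gamma$-Lipschitz. For $\|y\|\le2/\gamma$, the walk with $\alpha=c\alpha'$ gives an estimate $\hat p(y)\in[p(y),p(y)+\alpha']$ using $\tilde O(\alpha'^{-2})$ queries.

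*Linear minimization.* The case $q=0$ is trivial. Otherwise put $e=-q/\|q\|$ and $h=\max_{\mathcal D}\langle e,\cdot\rangle\in[\gamma,1]$. The minimum of $p$ on the disc
$$\{y:\langle e,y\rangle=1,\ \|y-e\|\le1/\gamma\}$$
is $1/h$. Apply Fact 3 on this disc with target $\eta/8$, using evaluations of accuracy $O(\eta/d)$.

Fact 3 requires a fixed approximate function. To provide one, round arguments to a fine finite grid and store the answers. Since the noise is i.i.d., we may imagine all grid values drawn in advance, with failed estimates replaced by correct ones. This changes the run only if an estimate at a visited point fails.

By Markov's inequality, each run is within $\eta/4$ of optimal with probability at least $1/2$. Repeat logarithmically many times, evaluate $\hat p$ at the outputs, and keep the best. With high probability, this gives $y$ with $\hat p(y)\le1/h+\eta/2$. Then $v=y/\hat p(y)$ lies in $\mathcal D$, and $\langle e,v\rangle\ge h-\eta/2$. The cost is $\tilde O(d^{4.5})\cdot\tilde O(d^2/\eta^2)$. ∎

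## Appendix B. Convergence Analysis

### B.1 The gradient estimate

Between resets, $\hat\nabla-\nabla f(x)$ is a sum of martingale differences. There are $n_1$ of norm at most $1/n_1$, and at most $n_2/\eta$ of norm at most $4\eta/n_2$. The squares of these bounds sum to at most $17/n_1$.

By Fact 1, with high probability $\|\hat\nabla-\nabla f(x)\|\le\eta$ throughout $O(\eta^{-2})$ moves. The total cost is $\tilde O(\eta^{-3})$ SFO queries. With exact gradients, one query per move suffices. Below we assume that all estimates succeed.

### B.2 Proof of Proposition 1

Every iterate is a convex combination of points of $\mathcal D$, so all queries are safe.

When the algorithm moves, $\langle\nabla f(x),x-v\rangle>4\eta$ and $\|v-x\|\le2$. By smoothness, $f$ decreases by at least $4\eta^2-2\eta^2=2\eta^2$. So there are at most $\Delta/(2\eta^2)$ moves and $O(1+\Delta/\epsilon)$ calls to InnerSet.

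At termination,
$$\max_{y\in P}\langle\nabla f(x),x-y\rangle\le8\eta.\tag{3}$$
The point $x$ is a convex combination of points of $\mathcal D$ in which $\bar x$ has weight at least $1-9\eta/\epsilon=1-\lambda/2$. For $v\in\mathcal D$, the point $y=x+\frac\lambda2(v-x)$ therefore gives $\bar x$ weight at least $1-\lambda$. Hence $y\in\bar x+\lambda(\mathcal D-\bar x)$, and Lemma 1 gives $(1-\eta)y\in P$. By (3),
$$\tfrac\lambda2\langle\nabla f(x),x-v\rangle\le9\eta.$$
Thus $V(x)\le\epsilon$.

Now let $\beta\le\gamma\epsilon/8$, and keep only the model at $\bar x=0$. Then $(1-\tau)\mathcal D\subseteq P$, so (3) gives $V(x)\le8\eta+\tau\le\epsilon$. ∎

### B.3 Proof of Proposition 2

*The barrier.* Let $h_P$ be the support function of $P\subseteq\mathbb B$. In polar coordinates,
$$\operatorname{vol}\big((P-y)^\circ\big)=\frac1d\int_{\|e\|=1}\big(h_P(e)-\langle e,y\rangle\big)^{-d}\,de.$$
The integrand is log-convex in $y$, so $\Phi_P$ is convex. Differentiating gives $\nabla\Phi_P(y)=(d+1)\bar z$, where $\bar z$ is the centroid of $(P-y)^\circ$.

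The polar contains $\frac12\mathbb B$ and a point of norm $1/\operatorname{dist}(y,\partial P)$. Therefore $\Phi_P\ge\log\operatorname{vol}(\mathbb B)-d\log2$, and $\Phi_P\to\infty$ at $\partial P$. So step 1 has a solution in $\operatorname{int}P\subseteq\mathcal D$, and all iterates are safe. Enlarging $P$ can only decrease $\Phi_P$.

*One enlargement.* Since $q=-\eta\bar z$, an enlargement occurs only if $\langle\bar z,v-y\rangle>1$. The new polar is the old one intersected with $\{z:\langle z,v-y\rangle\le1\}$. This halfspace misses the centroid. By Fact 2, $\Phi_P(y)$ decreases by at least $0.4$. The optimal value in step 1 thus decreases by at least $0.4\mu$.

*One visit.* Let $\Psi=f(x)+\mu\Phi_P(x)$ on arrival at $x$. Suppose that $n$ enlargements turn $P$ into $P'$. Let $y$ and $M$ be the resulting solution and optimal value in step 1. Then
$$M\le\mu\Phi_P(x)-0.4\,n\mu,\qquad f(y)+\mu\Phi_{P'}(y)\le f(x)+M+\tfrac32\eta^2.\tag{4}$$

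Suppose the algorithm now moves. Optimality implies that $\|y-x\|=\eta$ and that $\hat\nabla-q$ is a positive multiple of $x-y$. By convexity,
$$M\le\mu\Phi_{P'}(x)-\eta\|\hat\nabla-q\|\le\mu\Phi_P(x)-3\eta^2.$$
Combine the two bounds on $M$ with weights $1/3$ and $2/3$. The potential at the new point is at most $\Psi-\eta^2/2-n\mu/8$.

Initially, the potential exceeds its lower bound by at most
$$\Delta'=\Delta+\epsilon+\eta\log\frac2{\gamma\epsilon}.$$
So there are $O(\Delta'/\eta^2)$ moves. Using (4) for the last visit, there are $O(\Delta'/\mu)$ enlargements. Lemma 2 now gives the NFO bound.

*Termination.* At the output, $\max_{v\in\mathcal D}\langle q,y-v\rangle\le2\eta$ and $\|q-\nabla f(y)\|\le5\eta$. Hence $V(y)\le12\eta=\epsilon$. ∎

## Appendix C. Lower Bound Analysis

### C.1 A tree of locks

Fix the following smooth functions.

- $\alpha:[0,\infty)\to[0,3]$ is concave and nondecreasing. It equals $t$ on $[0,2]$ and is constant on $[4,\infty)$.
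- $\chi$ is nondecreasing. It equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$.
- $\psi$ vanishes on $(-\infty,\frac14]$. It satisfies $0\le\psi'\le5$, with $\psi'=5$ on $[\frac12,\infty)$.
- $\phi(a)=5(a+6)$.

Define $\pi(s)=\alpha(\|s\|)s/\|s\|$ on $\mathbb R^k$, with $\pi(0)=0$. Its first two derivatives are bounded by absolute constants.

Take a complete binary tree of height $J$. Leaves have height $0$, and the children of $\nu$ are $\nu0$ and $\nu1$. The variable $s$ consists of $2J+1$ blocks in $\mathbb R^k$: a block $s_0$ at height $0$, and blocks $s_j,s_j'$ at each height $j\ge1$.

Every node $\nu$ has a *key* $u_\nu\in\mathbb R^k$. An internal node has a second key $u_\nu'$. At height $j$, their *scores* are
$$a_\nu=\langle u_\nu,\pi(s_j)\rangle,\qquad a_\nu'=\langle u_\nu',\pi(s_j')\rangle.$$
The *gate* of a key is $\chi$ of its score.

For a leaf, put $W_\nu=H_\nu=\phi(a_\nu)$ and $E_\nu=\chi(a_\nu)$. For a node of height $j\ge1$, put $h_j=(75j+60)2^j$, $E_\nu=\chi(a_\nu')$, and
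$$\begin{aligned}
W_\nu={}&(1-\chi(a_\nu))\big[W_{\nu0}+2^jE_{\nu0}\,\phi(a_\nu)\big]\\
&+\chi(a_\nu)\big[h_j+W_{\nu1}+2^jE_{\nu1}\,\phi(a_\nu')\big]+2^j\psi(a_\nu),\\[2pt]
H_\nu={}&(1-\chi(a_\nu))H_{\nu0}+\chi(a_\nu)H_{\nu1}.
\end{aligned}\tag{5}$$
Thus $H_\nu$ is exactly the part of $W_\nu$ contributed by the leaf terms. The signal $E_\nu$ says that the subtree has been solved. Let
$$Q_j=\tfrac12\|s_0\|^2+\tfrac12\sum_{i=1}^j2^i\big(\|s_i\|^2+\|s_i'\|^2\big).$$
We write $W,H,E,Q$ for these functions at the root.

Call the keys *admissible* if all their norms lie in $[\frac34,2]$. We assume this in C.1 and C.2. Scores then lie in $[-6,6]$, where $0\le\phi\le60$ and $0\le\psi\le30$. Induction gives
$$0\le W_\nu\le150(j+1)2^j.\tag{6}$$
Indeed, the first bracket in (5) lies in $[0,h_j]$ and the second lies in $[h_j,2h_j]$.

**Lemma 3.** *Let $s,u\in\mathbb R^k$, $\|u\|\ge\frac34$ and $\Lambda\ge5$. If $\|s-\Lambda D\pi(s)u\|\le1$, then $\langle u,\pi(s)\rangle\ge1$.*

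*Proof.* If $\|s\|\le2$, then $D\pi(s)=I$ and $\|s\|\ge\frac{15}4-1>2$, a contradiction. So $t=\|s\|>2$. Write $u=u_\parallel s/t+u_\perp$ with $u_\perp\perp s$. The radial and tangential parts of the hypothesis give
$$\Lambda\alpha'(t)u_\parallel\ge t-1>1\ge\Lambda\frac{\alpha(t)}t\|u_\perp\|.$$
Concavity gives $0\le\alpha'(t)\le\alpha(t)/t$, so $u_\parallel\ge\|u_\perp\|$. The score is $\alpha(t)u_\parallel\ge2\|u\|/\sqrt2>1$. ∎

The next lemma shows that there is no approximate stationary point before the last lock is open.

**Lemma 4.** *Let $\nu$ have height $j$, and let $t\ge0$. Suppose that, at some point, the gradient of $Q_j-W_\nu-tE_\nu$ has norm at most $2^i$ in every block of height $i\le j$. Then $E_\nu=1$ at that point.*

*Proof.* We use induction on $j$. At a leaf, the gradient is $s_0-(5+t\chi'(a_\nu))D\pi(s_0)u_\nu$, and Lemma 3 applies.

For $j\ge1$, the gradient in $s_j$ is $2^j(s_j-\Lambda D\pi(s_j)u_\nu)$, where
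$$\Lambda=2^{-j}\frac{\partial W_\nu}{\partial a_\nu}\ge5(1-\chi(a_\nu))E_{\nu0}+\psi'(a_\nu).$$
The inequality holds because the second bracket in (5) is at least the first.

If $a_\nu\ge\frac12$, then $\Lambda\ge5$. If $a_\nu<\frac12$, then $\chi(a_\nu)=0$. In that case the gradient in the lower blocks is that of $Q_{j-1}-W_{\nu0}-t'E_{\nu0}$, with $t'=2^j\phi(a_\nu)\ge0$. Induction gives $E_{\nu0}=1$, and again $\Lambda\ge5$. So Lemma 3 applies in either case, and $a_\nu\ge1$.

Now $\chi(a_\nu)=1$. The gradient in the lower blocks is that of $Q_{j-1}-W_{\nu1}-t''E_{\nu1}$, with $t''=2^j\phi(a'_\nu)\ge0$. Induction gives $E_{\nu1}=1$. The gradient in $s_j'$ is then
$$2^j\Big(s_j'-\big(5+2^{-j}t\chi'(a_\nu')\big)D\pi(s_j')u_\nu'\Big).$$
Lemma 3 gives $a_\nu'\ge1$, so $E_\nu=1$. ∎

Let $y$ be obtained from $s$ by multiplying each block of height $i$ by $2^{i/2}$. Then $Q=\frac12\|y\|^2$.

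**Lemma 5.** *There is an absolute constant $C_0\ge1$ such that, with $K=C_0(J+1)^2$ and $n=0,1,2$,*
$$\|\nabla_y^nW\|\le K\,2^{J(1-n/2)},\qquad\|\nabla_s^nH\|\le K.$$

*Proof.* At height $j\ge1$, consider $E_{\nu0}$, $E_{\nu1}$, and the functions $\chi,\phi,\psi$ of the scores of $\nu$. Each has $n$-th $y$-derivative of norm $O(2^{-nj/2})$. Therefore
$$W_\nu=(1-\chi(a_\nu))W_{\nu0}+\chi(a_\nu)W_{\nu1}+T_\nu,\qquad\|\nabla_y^nT_\nu\|=O\big(j\,2^{j(1-n/2)}\big).$$
Let $A_j$ and $B_j$ be the suprema of $\|\nabla_yW_\nu\|$ and $\|\nabla_y^2W_\nu\|$ at height $j$. The two children have nonnegative weights that sum to one. So the product rule and (6) give
$$A_j\le A_{j-1}+O(j2^{j/2}),\qquad B_j\le B_{j-1}+O(2^{-j/2}A_{j-1}+j),$$
with $A_0,B_0=O(1)$. Hence $A_j=O((j+1)2^{j/2})$ and $B_j=O((j+1)^2)$. The case $n=0$ is (6).

For $H$, work in the coordinates $s$. We have $0\le H_\nu\le60$. The same argument shows that the gradient bound increases by $O(1)$ at height $j$, and the Hessian bound by $O(j)$. ∎

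### C.2 Dividing the function between the oracles

Write points of $\mathbb R^d$ as $p=(x,z)$ with $z\in\mathbb R$. Put
$$k=\Big\lfloor\frac{d-1}{2J+1}\Big\rfloor,\qquad r=\frac1{16\sqrt{2J+1}},\qquad w=400K\epsilon,\qquad b_*=\frac{2Kw}{r^2}.$$
Then $b_*=\Theta((J+1)^5\epsilon)$. Divide the first $(2J+1)k$ coordinates of $x$ into blocks. A block of $s$ at height $i$ is the corresponding block of $x$ divided by a scale $r_i\le r$. We use two instances.

| Instance | $J$ is the largest integer with | $r_i$ | $U$ |
|---|---|---|---|
| (a) | $2^Jb_*\le1/32$ | $r$ | $wH$ |
| (b) | $2^Jb_*\le\beta/32$ | $r\,2^{(i-J)/2}$ | $wW$ |

Under the hypotheses of Proposition 3, such a $J\ge0$ exists, and $2^J\le1/\epsilon$. Let $b=2Kw/r_0^2$. Thus $b=b_*$ in (a) and $b=2^Jb_*$ in (b). Define
$$F=w(Q-W),\qquad g(p)=\frac z2+\frac b2\|p\|^2-U(x)-\frac18,\qquad f=F-g.\tag{7}$$
The single constraint is $g\le0$.

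We check the assumptions. In both instances, the linear map $x\mapsto y$ has norm $2^{J/2}/r$. By Lemma 5, on $\mathbb B$,
$$|U|,\ \|\nabla U\|,\ \|\nabla^2U\|\le\frac b2,\qquad\|\nabla F\|,\ \|\nabla^2F\|\le2^Jb_*\le\frac1{32}.$$
Also $b\le1/32$. Consequently $\frac b2I\preceq\nabla^2g\preceq\frac{3b}2I$ and $g(0)\le-\frac1{16}$. The norms of $\nabla g$, $\nabla f$ and $\nabla^2f$ are at most $1$.

Finally, $\beta_1=3b/2\le\beta$. In (a), this uses $\beta\ge C\epsilon L^5$. In that instance, $g$ is within $O(\epsilon L^5)$ of $z/2-1/8$ in the $C^2$ norm.

**Lemma 6.** *In both instances, every $p\in\mathcal D$ with $E\ne1$ has $V(p)>\epsilon$.*

*Proof.* By Lemma 4 with $t=0$, the gradient of $Q-W$ has norm above $2^i$ in some block of height $i$. Hence
$$\|\nabla F(x)\|\ge w2^i/r_i\ge\omega:=w/r_0.$$

Consider a block in which $s$ has norm at least $4$. There $W$ has zero radial derivative, so this block contributes nonnegatively to $\langle\nabla F(x),x\rangle$. The other blocks of $x$ have total norm at most $4r\sqrt{2J+1}=\frac14$. With $x'=-\nabla F(x)/(2\|\nabla F(x)\|)$, we get
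$$\langle\nabla F(x),x-x'\rangle\ge\tfrac14\|\nabla F(x)\|\ge\omega/4.$$

Put $t=\omega/(24b)\le1$. Let $\bar g$ be the linearization of $g$ at $p$, so that $g-3b\le\bar g\le g$ on $\mathbb B$. Since $b\le1/32$,
$$\bar g(x',0)\le\tfrac58b-\tfrac18\le-3b,\qquad\bar g(x',\tfrac12)\ge\tfrac18-\tfrac72b\ge0.$$
Choose $z'\in[0,\frac12]$ so that $p'=(x',z')$ satisfies $\bar g(p')=-3bt$. The point $v=p+t(p'-p)$ lies in $\mathbb B$, and
$$g(v)\le(1-t)g(p)+t\,\bar g(p')+3bt^2\le0.$$
So $v\in\mathcal D$. Since $f=F-g$ and $g(p)\le0$,
$$\begin{aligned}V(p)&\ge t\langle\nabla F(x),x-x'\rangle+t\big(\bar g(p')-g(p)\big)\\&\ge\frac{t\omega}4-3bt^2=\frac{\omega^2}{192b}=\frac w{384K}>\epsilon.\qquad∎\end{aligned}$$

### C.3 Learning one key

**Lemma 7.** *Let $u\sim\mathcal N(0,I_k/k)$ and $\delta_0\in(0,1)$. A learner observes $\langle u,Z_t\rangle+\theta_t$ for $t\le n$. The $\theta_t$ are independent standard Gaussians, and the vectors $Z_t$ are chosen adaptively with $\|Z_t\|\le15w$. Along the way, the learner names at most $M$ vectors of norm at most $3$. Suppose that*
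$$n\le\frac{ck^2}{w^2\log(2/\delta_0)}.$$
*Then the probability that some named vector has inner product at least $\frac14$ with $u$ is at most $\delta_0+Me^{-k/1152}$.*

*Proof.* Condition on the learner's random seed. The posterior after $t$ observations is $\mathcal N(\bar u_t,\Sigma_t)$, where $\Sigma_t\preceq I/k$, $\bar u_0=0$, and
$$\bar u_t=\bar u_{t-1}+q_t\xi_t,\qquad q_t=\frac{\Sigma_{t-1}Z_t}{\sqrt{1+Z_t^\top\Sigma_{t-1}Z_t}}.$$
Given the past, $\xi_t$ is a standard Gaussian, and $\|q_t\|\le\varsigma:=15w/k$.

For $\|q\|\le\varsigma$ and $v>\varsigma^2$, Gaussian integration gives
$$\begin{aligned}\mathbb E\exp\frac{\|\bar u+q\xi\|^2}{2v}&=\sqrt{\frac v{v-\|q\|^2}}\,\exp\Big(\frac{\|\bar u\|^2}{2v}+\frac{\langle\bar u,q\rangle^2}{2v(v-\|q\|^2)}\Big)\\&\le\sqrt{\frac v{v-\varsigma^2}}\,\exp\frac{\|\bar u\|^2}{2(v-\varsigma^2)}.\end{aligned}$$
With $v_t=(n+t)\varsigma^2$, the process $v_t^{-1/2}\exp(\|\bar u_t\|^2/(2v_t))$ is therefore a nonnegative supermartingale. Its maximal inequality yields
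$$\mathbb P\Big\{\max_{t\le n}\|\bar u_t\|\ge\tfrac1{24}\Big\}\le\sqrt2\exp\Big(-\frac1{2304\,n\varsigma^2}\Big)\le\delta_0.$$

Suppose a vector is named while $\|\bar u_t\|<\frac1{24}$. Its inner product with $u$ is conditionally Gaussian, with mean at most $\frac18$ and variance at most $9/k$. It reaches $\frac14$ with probability at most $e^{-k/1152}$. A union bound completes the proof. ∎

### C.4 Proof of Proposition 3

We treat (a) and (b) together. Draw all keys independently from $\mathcal N(0,I_k/k)$. There are $N=2^J$ leaves and fewer than $3N$ keys. The keys are admissible except with probability $6Ne^{-ck}$.

*Ordering the keys.* Order the keys in the subtree of $\nu$ recursively: first the subtree of $\nu0$, then $u_\nu$, then the subtree of $\nu1$, then $u_\nu'$. So $E_\nu$ is the gate of the last key in its subtree. Let $u^1,\dots,u^N$ be the leaf keys in this order.

A point *opens* a key if its score is at least $\frac14$. Otherwise, $\chi$ and $\psi$ of that score vanish near the point.

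At *stage* $\ell$, call $u^\ell$ and all later keys *fresh*. Define $f^\ell,g^\ell$ from (5) and (7) by replacing $\chi$ and $\psi$ of every fresh score with $0$. These functions agree with $f,g$ near any point that opens no fresh key.

*Claim.* The function $f^\ell$ depends on no fresh key. Moreover,
$$g^\ell(p)=A(p)+\langle u^\ell,Z(p)\rangle,$$
where $A$ and $Z$ depend on no fresh key and $\|Z\|\le15w$.

To prove this, note that apart from $\chi$ and $\psi$, a key enters only through $\phi$ of its score. Unless the key is the very first, this term is multiplied by the gate of its predecessor:

- For the keys $u_\nu$ and $u_\nu'$ of an internal node, that gate is $E_{\nu0}$ and $E_{\nu1}$, respectively.
- For a leaf, it is $\chi(a_\nu)$, where the leaf is leftmost in the subtree of $\nu1$.

So all keys after $u^\ell$ disappear. The term of $u^\ell$ has the same weight, in $[0,1]$, in $W$ and in $H$. It cancels in $f$, which depends on the keys only through $U-wW$. In $g$, it gives $Z=-5w\cdot(\text{weight})\cdot\pi(s_0)$. This proves the claim.

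*An ideal run.* Let $\delta_0=1/(10N)$, and let $n$ be the largest integer allowed by Lemma 7. Suppose the algorithm makes fewer than $Nn$ NFO queries and at most $S$ objective queries. In (b), $f$ is a quadratic that involves no key, so we may take $S=0$.

Run the algorithm with answers from $f^\ell$ and from $g^\ell$ plus noise, passing to the next stage after every $n$ NFO queries. The output is produced in some stage $\ell\le N$. Counting the output, the run involves at most $M=S+Nn$ points.

At the start of stage $\ell$, the fresh keys are independent of the history and of the other keys. Condition on both. By the claim, Lemma 7 applies to $u^\ell$, with the vectors $\pi(s_0)$ of this stage's points as the named vectors. Each later key remains independent of the whole stage, so a given point opens it with probability at most $e^{-k/1152}$.

Call the run *good* if the keys are admissible and no point opens a key that is fresh in its stage. The run fails to be good with probability at most
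$$\tfrac1{10}+3N^2Me^{-k/1152}+6Ne^{-ck}.\tag{8}$$
Here $k=\Omega(d/L)$, $N\le1/\epsilon$ and $n\le d^2/\epsilon^2$. If $d\ge CL^2$ with $C$ large, and $S\le e^{cd/L}$ with $c$ small, then (8) is at most $\frac14$.

*The real run.* Couple the real and ideal runs through the same keys, seed and noise. If the ideal run is good, the two coincide by induction on the queries. The last key is fresh at every stage, so the output has $E=0$. By Lemma 6, it is not an $\epsilon$-FOSP. By averaging, some admissible choice of keys makes the algorithm fail with probability at least $\frac34$.

Since $w=O(\epsilon L^2)$, we have $n\ge cd^2/(\epsilon^2L^7)$. Maximality of $J$ gives $N\ge c/(\epsilon L^5)$ in (a) and $N\ge c\beta/(\epsilon L^5)$ in (b). This proves both parts.

*Part (c).* Take $k=d-1$, $w=10\epsilon$, $u\sim\mathcal N(0,I_k/k)$, and
$$f=-\frac z2,\qquad g=\frac z2-\frac18-w\langle u,x\rangle.$$
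If $\|u\|\in[\frac34,2]$, the assumptions hold and the point $\big(u/(2\|u\|),\ \frac14+w\|u\|\big)$ is feasible. Every feasible $(x,z)$ then has gap at least $w(\frac38-\langle u,x\rangle)$. This exceeds $\epsilon$ unless $\langle u,x\rangle\ge\frac14$. Apply Lemma 7 with $M=1$ and $\delta_0=\frac1{10}$, and average over $u$. ∎

## Appendix D. Proofs of the Main Results

**Proof of Theorem 1.** The class of instances grows with $\beta$, and exact gradients satisfy Assumption 2. So the lower bounds follow from Proposition 3. Part (i) uses case (c), part (ii) uses case (a), and part (iii) uses cases (b) and (c).

The upper bounds in (i) and (ii) follow from Proposition 1 and Lemma 1 with $x_{\rm in}=0$, for which $\Delta\le1$.

For (iii), it suffices to find $x_{\rm in}$ with $\Delta=O(\epsilon+\beta)$. Let $\tau$ be as in Lemma 1. If $\tau>1$, take $x_{\rm in}=0$. Otherwise compute $P=\text{InnerSet}(0)$, and choose an $\epsilon$-net inside $P$ with at most $(3/\epsilon)^d$ points. For each net point $y$,
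$$f(y)-f(0)=\mathbb E\,\langle G(ty,\xi),y\rangle,\qquad t\sim\mathrm{Unif}[0,1].$$
The queries $ty$ are safe, and the summands are bounded by $2$. By Hoeffding's inequality, $e^{O(dL)}$ SFO queries estimate all these differences within $\epsilon$, with probability at least $0.99$.

Let $x_{\rm in}$ be the net point with the smallest estimate. Since $(1-\tau)\mathcal D\subseteq P$, we have $\Delta\le\tau+3\epsilon$. Proposition 1 completes the proof. ∎

**Proof of Theorem 2.** The upper bound is Proposition 2 with $x_{\rm in}=0$. For the last statement, use Proposition 3(b) with $\beta=1$ and $d=\lceil CL^2\rceil$. ∎

## Appendix E. Auxiliary Results

**Fact 1** ([20]). Let $X_1,\dots,X_n$ be martingale differences in $\mathbb R^d$. Suppose that, for fixed numbers $\sigma_t$ and all $u\ge0$,
$$\mathbb P\{\|X_t\|\ge u\mid\text{past}\}\le2e^{-u^2/(2\sigma_t^2)}.$$
Then, with probability at least $1-\delta$, we have $\|\sum_tX_t\|\le C\sqrt{\sum_t\sigma_t^2\log(2d/\delta)}$.

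**Fact 2** ([17]). A closed halfspace that contains the centroid of a convex body contains at least a $1/e$ fraction of its volume.

**Fact 3** ([18, Corollary 1]). Let $p$ be convex and Lipschitz on a Euclidean ball in $\mathbb R^n$, and let $\hat p$ be a fixed function with $|\hat p-p|\le\alpha/n$. A randomized algorithm evaluates $\hat p$ at $\tilde O(n^{4.5})$ points and returns $y$ with $\mathbb E\,p(y)\le\min p+\alpha$. The dependence on $1/\alpha$, the radius and the Lipschitz constant is polylogarithmic.
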